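\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Dynamically Consistent Minimax Regret: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Lim and Park (2026) characterize the choices of a statistician who minimizes
the expectation of her interim worst-case regret. Their proof builds on the
representation theorems of Stoye and of Anscombe and Aumann. I give an
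elementary proof of the full result that uses neither. Padding menus with acts
that are never chosen yields a certainty equivalent, and a comparison of four
acts shows that it is additive across data realizations. The only outside
result needed is that a sublinear function on $\R^n$ is a support function.
\end{abstract}

\section{Introduction}

A decision rule that minimizes worst-case regret before the data arrive may
prescribe an action that the decision maker (DM) rejects once she has seen
them. Lim and Park (2026) propose a criterion that removes this conflict. The DM
computes worst-case regret separately at each data realization $z$, using a set
of beliefs $\Q_z$, and averages the results under a distribution $\mu$ over the
data. Their main axiomatic result, Theorem~2, identifies the choice
correspondences that arise in this way and shows that choice determines $\mu$
and every $\Q_z$.\footnote{Their Theorem~1 is the counterpart for minimax loss.
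Its axioms supply the marginal and conditional representations outright, and
its proof takes only a few lines. I do not revisit it.}

The original proof begins with Stoye's (2011) representation by a set of joint
priors over data and states. It applies the Anscombe--Aumann theorem, and the
uniqueness part of Stoye's theorem, to show that these priors have a common
marginal. It then proves a separability lemma for the induced ordering of regret
acts, and uses that lemma to substitute conditional certainty equivalents.

This note simplifies the argument in two ways. The first is to dispense with
both representation theorems. Two data realizations are enough to build acts
that fix the benchmark for regret but are never chosen. With these acts in the
menu, choice reveals a complete ordering, and its certainty equivalent $V$ can
be constructed by hand.

The second is to dispense with the separability lemma. What must be shown is
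that $V$ is additive across data realizations. Ambiguity aversion already gives
one inequality. The other follows from a single application of the separability
axiom to four acts, three of which are known to be equally good. The marginal
and the belief sets are then read off from $V$.

\subsection{Related Literature}

Minimax regret with a set of priors was axiomatized by Hayashi (2008) and Stoye
(2011). Its dynamic consistency is studied by Hayashi (2011) and Halpern and
Leung (2015), using versions of the rectangularity condition of Epstein and
Schneider (2003). Lim (2026) considers rectangular sets with a common marginal
over the data. The theorem proved here is due to Lim and Park (2026), and theirs
is the only earlier proof of it that I know.

Several ideas below are borrowed. Reading a preference from menus whose best
payoff is zero in every state is Stoye's idea, and the passage from choice to an
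ordering follows Arrow (1959). The rescaling that gives superadditivity is from
Gilboa and Schmeidler (1989), and the sandwich inequality in
Lemma~\ref{lem:super} is a standard device of convex analysis. Lim and Park
themselves use unchosen normalizing acts inside their separability lemma, one
for each state, and rely on Stoye's representation to see that these are not
chosen. What I add is a construction of such acts from the axioms alone, in a
form that depends only on the data, and the four-act argument for additivity.

Section~\ref{sec:model} states the axioms and the theorem.
Section~\ref{sec:ce} presents the four lemmas behind the proof, and
Section~\ref{sec:conclusion} closes. The appendix contains the proofs.

\section{Model}\label{sec:model}

\subsection{Preliminaries}

The data space $Z$ and the parameter space $\Theta$ are finite, and a
\emph{state} is a pair $s=(z,\theta)$. An \emph{act} is a vector of utilities
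$f\in\D\equiv\R^{Z\times\Theta}$, and real numbers are identified with constant
acts. An act is \emph{$Z$-measurable} if it does not depend on $\theta$. Write
$\one_z$ for the indicator of $\{z\}\times\Theta$, and $f_zh$ for the act equal
to $f$ at $z$ and to $h$ elsewhere.

A \emph{menu} is a finite nonempty set of acts. It is $Z$-measurable if all its
members are. Its \emph{frontier} $\max M$ is its statewise maximum. It has
\emph{state-independent outcome distributions} if the set
$M(s)\equiv\{f(s):f\in M\}$ is the same for all $s$. A choice correspondence
assigns a nonempty $C(M)\subseteq M$ to every menu. Choice with knowledge of the
state is $C_s(M)\equiv\{f\in M: f(s)\in C(M(s))\}$.

\begin{definition}
A \emph{dynamically consistent minimax regret representation} of $C$ consists of
$\mu\in\Delta(Z)$ and nonempty closed convex sets $\Q_z\subseteq\Delta(\Theta)$
such that, for every menu $M$,
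\begin{equation}\label{eq:rep}
C(M)=\argmin_{f\in M}\ \sum_{z\in Z}\mu(z)\max_{q\in\Q_z}
\E_q\Big[\max_{g\in M}g(z,\theta)-f(z,\theta)\Big].
\end{equation}
\end{definition}

\subsection{Axiomatics}

The following are Axioms 4--6 of Lim and Park (2026). The first collects
conditions from Stoye (2011). Mixture weights $\lambda$ lie in $(0,1)$.

\begin{axiom}\label{ax:stoye}
For all menus $M,N$ and acts $f,g,h$:
\begin{enumerate}
\item \emph{(Non-triviality)} Some menu has a member that is not chosen.
\item \emph{(Monotonicity)} If $f\in M$, $g\in C(M)$, and $f\in C_s(\{f,g\})$
for all $s$, then $f\in C(M)$.
\item \emph{(Independence)}
$C(\lambda M+(1-\lambda)h)=\lambda C(M)+(1-\lambda)h$.
\item \emph{(INA)} If $C_s(M\cup N)$ meets $M$ for all $s$, then
$C(M\cup N)\cap M\in\{C(M),\emptyset\}$.
\item \emph{(Mixture Continuity)} If $f\notin M$, $C(M\cup\{f\})=\{f\}$, and
$g\in M$, then for some $\lambda$ the acts $f'=\lambda f+(1-\lambda)h$ and
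$g'=\lambda g+(1-\lambda)h$ satisfy $C(M\cup\{f'\})=\{f'\}$ and
$g'\notin C(M\cup\{f,g'\})$.\footnote{In Lim and Park's statement, $f$ is missing
from the last menu. This is a misprint, since $M=\{g\}$ and $h=g$ would give
$g\notin C(\{g\})$. My proof of sufficiency does not use this clause.}
\item \emph{(Ambiguity Aversion)} If $f,g\in C(M)$ and
$\lambda f+(1-\lambda)g\in M$, then $\lambda f+(1-\lambda)g\in C(M)$.
\item \emph{(C-betweenness)} Let $c$ be constant, and let
$M\supseteq\{f,c,\lambda f+(1-\lambda)c\}$ have state-independent outcome
distributions. If $f,c\notin C(M)$, then $\lambda f+(1-\lambda)c\notin C(M)$.
\end{enumerate}
\end{axiom}

\begin{axiom}[IIA on $Z$-measurable Acts]\label{ax:iia}
If $M$ and $N$ are $Z$-measurable, then
$C(M\cup N)\cap M\in\{C(M),\emptyset\}$.
\end{axiom}

\begin{axiom}[$Z$-Separable Choice]\label{ax:sep}
If $f_zh,\,f_zk\in C(M)$, then for every $g$,
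\[
f_zh\in C(M\cup\{g_zh\})\quad\iff\quad f_zk\in C(M\cup\{g_zk\}).
\]
\end{axiom}

Lim and Park also maintain that the probability governing choice among
$Z$-measurable acts has full support. In terms of choice, this assumption reads
\begin{equation}\label{eq:fs}
C(\{0,-\one_z\})=\{0\}\qquad\text{for every }z\in Z. \tag{FS}
\end{equation}

\begin{theorem}[Lim and Park, 2026, Theorem 2]\label{thm:main}
$C$ satisfies Axioms \ref{ax:stoye}--\ref{ax:sep} and \eqref{eq:fs} if and only
if it has a representation \eqref{eq:rep} in which $\mu$ has full support. In
that case $(\mu,\{\Q_z\}_{z\in Z})$ is unique.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:thm}, and Appendix~\ref{app:one} for the case $|Z|=1$.
\end{proof}

\section{Certainty Equivalents for Regret}\label{sec:ce}

\subsection{Preliminaries}

Assume the axioms and \eqref{eq:fs}. I first put three of the axioms in working
form. By Independence, $C$ commutes with every map $f\mapsto\lambda f+h$, and
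hence with their inverses and compositions. Thus
\begin{equation}\label{eq:aff}
C(tM+h)=tC(M)+h\qquad\text{for all }t>0\text{ and }h\in\D.
\end{equation}
If $-1$ were chosen from $\{0,-1\}$, Monotonicity would contradict
\eqref{eq:fs}. By \eqref{eq:aff} and Axiom~\ref{ax:iia}, only the largest member
of a menu of constants is chosen, so $C_s(M)=\argmax_{f\in M}f(s)$.
Monotonicity therefore says that
\begin{equation}\label{eq:mon}
f\in M,\quad g\in C(M),\quad f\ge g\quad\Longrightarrow\quad f\in C(M).
\end{equation}
Call a menu \emph{normalized} if its frontier is $0$. For menus $M\subseteq N$
that are both normalized or both $Z$-measurable, INA and Axiom~\ref{ax:iia} say
that
\begin{equation}\label{eq:iia}
C(N)\cap M\ne\emptyset\quad\Longrightarrow\quad C(M)=C(N)\cap M.
\end{equation}

Since $M-\max M$ is normalized, \eqref{eq:aff} lets us confine attention to
$\D_-\equiv\{f\in\D:f\le0\}$. For the rest of this section, let $|Z|\ge2$.

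\subsection{Padding Menus}

Two acts in $\D_-$ need not form a normalized menu, and acts added to normalize
it might be chosen instead of them. The first lemma shows that this can be
avoided.

\begin{lemma}\label{lem:pad}
Every menu $M\subset\D_-$ has a \emph{padding}: a normalized $Z$-measurable menu
$P$ such that no member of $P$ is chosen from $M\cup P$, and $M\cup P$ has
state-independent outcome distributions.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pad}.
\end{proof}

Any act in $\D_-$ can now be compared with the constants, which gives its
certainty equivalent.

\begin{lemma}\label{lem:ce}
There is a monotone, positively homogeneous $V:\D_-\to\R$ such that
$C(M)=\argmax_MV$ whenever $M\subset\D_-$ is normalized or $Z$-measurable. It
satisfies $V(c)=c$ for constants $c\le0$, and $V(f-\eps)\to V(f)$ as
$\eps\downarrow0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ce}.
\end{proof}

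In particular, $C(M\cup P)=\argmax_MV$ whenever $P$ pads $M$.

\subsection{Additivity}

The remaining two lemmas describe how $V$ treats sums.

\begin{lemma}\label{lem:super}
For $f,g\in\D_-$, we have $V(f+g)\ge V(f)+V(g)$, with equality if $g$ is
$Z$-measurable.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:super}.
\end{proof}

Split an act into its part $a$ at $z$ and its part $b$ elsewhere, and take
$Z$-measurable substitutes $x$ and $y$ with the same values. By
Lemma~\ref{lem:super}, the acts $x+y$, $x+b$, and $a+y$ are all worth
$V(a)+V(b)$. Axiom~\ref{ax:sep} prevents the fourth act $a+b$ from being worth
more, and Lemma~\ref{lem:super} prevents it from being worth less.

\begin{lemma}\label{lem:add}
For $f\in\D_-$, we have $V(f)=\sum_{z\in Z}V(f\one_z)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:add}.
\end{proof}

The representation follows by applying to each summand the one result that I
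take from outside.

\begin{fact}[Rockafellar, 1970, Theorem 13.1 and Corollary 13.2.2]\label{fact}
If $W:\R^n\to\R$ is positively homogeneous and superadditive, there is exactly
one nonempty compact convex $Q\subset\R^n$ with $W(a)=\min_{q\in Q}q\cdot a$ for
all $a$.
\end{fact}

\subsection{Discussion}

Lemmas \ref{lem:pad} and \ref{lem:ce}, with the first paragraph of the proof of
Lemma~\ref{lem:super}, do the work for which Lim and Park cite Stoye's theorem.
A reader who grants that theorem can skip them. Take $V(f)$ to be the minimum
expectation of $f$ over Stoye's set of priors. By \eqref{eq:fs}, the acts
$-K\one_z$ are unchosen when added to a given menu in $\D_-$ with $K$ large, and
Axiom~\ref{ax:iia} then shows that $V$ also governs $Z$-measurable menus in
$\D_-$.

Two short paragraphs remain: the end of Appendix~\ref{app:super}, and
Appendix~\ref{app:add}. They replace the Anscombe--Aumann step, the
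identification of the common marginal, and the separability lemma of the
original proof.

\section{Conclusion}\label{sec:conclusion}

The dynamically consistent minimax regret representation can be derived from one
certainty equivalent, without first constructing joint priors. The derivation
also shows that sufficiency needs less than the axioms provide. Only the first
clause of Mixture Continuity is used, and $Z$-Separable Choice is used only when
one of the two chosen acts is $Z$-measurable.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:pad}}\label{app:pad}

Fix $z\ne z'$. By \eqref{eq:fs} and \eqref{eq:iia}, only $0$ is chosen from
$\{0,-\one_z,-\one_{z'}\}$. Mixture Continuity, with $h=-1$, gives $\eps>0$ such
that only $-\eps$ is chosen from $\{-\eps,-\one_z,-\one_{z'}\}$. Take $K>0$ so
large that the constant $m=-K\eps$ lies below every act in $M$. By
\eqref{eq:aff}, only $m$ is chosen from the normalized menu
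$T=\{m,-K\one_z,-K\one_{z'}\}$.

Let $X$ consist of $0$, $-K$, and all values taken by acts in $M$, and put
\[
P=\{(-K)_z\,c:\ c\in X\}\cup\{(-K)_{z'}\,c:\ c\in X\}.
\]
Then $P$ is normalized and $Z$-measurable, and $(M\cup P)(s)=X$ for every $s$.

Consider $N=M\cup P\cup\{m\}$, which contains $T$. By \eqref{eq:iia}, neither
$-K\one_z$ nor $-K\one_{z'}$ is chosen from $N$. Every member of $P$ lies below
one of these, so $C(N)$ misses $P$ by \eqref{eq:mon}. It meets $M$, because if
$m$ is chosen then so is all of $M$. By \eqref{eq:iia},
$C(M\cup P)\subseteq C(N)$, so $C(M\cup P)$ misses $P$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:ce}}\label{app:ce}

\emph{The ordering.} Write $f\succsim g$ if $f$ is chosen from some normalized
menu containing $g$. For normalized $N$,
\begin{equation}\label{eq:warp}
f\in N,\quad g\in C(N),\quad f\succsim g\quad\Longrightarrow\quad f\in C(N).
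\end{equation}
Indeed, let $N'$ witness $f\succsim g$, and apply \eqref{eq:iia} to $N\cup N'$.
If $C(N\cup N')$ meets $N$, it contains $g$; so it meets $N'$ in any case. Hence
it contains $f$, and $f\in C(N)$.

Padding $\{f,g\}$ shows that $\succsim$ is complete on $\D_-$ and, by
\eqref{eq:mon}, that $f\ge g$ implies $f\succsim g$. If
$f\succsim g\succsim h$, pad $\{f,g,h\}$. One of the three is chosen, so $f$ is
chosen by \eqref{eq:warp}, and $f\succsim h$. Thus $\succsim$ is a weak order,
and by \eqref{eq:warp} $C$ selects the $\succsim$-best acts of each normalized
menu. By \eqref{eq:aff}, $\succsim$ is invariant under positive scaling.

\emph{Continuity.} For $f,g,h\in\D_-$,
\begin{equation}\label{eq:cont}
f\succ g\quad\Longrightarrow\quad f+\eps h\succ g\ \text{ for some }\eps>0.
\end{equation}
To see this, scale $h$ down so that $g$ is not on the segment from $f$ to $f+h$,
and let $P$ pad $\{f,g\}$. Only $f$ is chosen from $P\cup\{g,f\}$, and
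$f\notin P\cup\{g\}$. By Mixture Continuity, for some $\eps\in(0,1)$ only
$f+\eps h\ne g$ is chosen from the normalized menu $P\cup\{g,f+\eps h\}$.

\emph{$Z$-measurable menus.} If $M$ is $Z$-measurable and $P$ pads it, then
$C(M)=C(M\cup P)$ by \eqref{eq:iia}. So $C$ selects the $\succsim$-best acts of
$M$ as well. In particular, larger constants are strictly better.

\emph{Certainty equivalents.} Given $f\in\D_-$, let
$c=\sup\{t\le0:f\succsim t\}$, which is at least $\min_sf(s)$. If $c\succ f$,
then \eqref{eq:cont} gives $c-\eps\succ f$. If $f\succ c$, then $c<0$ and
\eqref{eq:cont} gives $(1+\eps)f\succ c$, that is, $f\succ c/(1+\eps)$. Both
conclusions contradict the definition of $c$. Hence $f\sim c$, and we set
$V(f)=c$.

This $V$ represents $\succsim$, fixes constants, and is monotone and positively
homogeneous. For $\eta>0$ we have $f\succ V(f)-\eta$, so \eqref{eq:cont} and
monotonicity give $V(f)\ge V(f-\eps)>V(f)-\eta$ for all small $\eps>0$.
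\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:super}}\label{app:super}

Suppose first that $\alpha=-V(f)$ and $\beta=-V(g)$ are positive. The acts
$f/\alpha$ and $g/\beta$ have value $-1$, and $m=(f+g)/(\alpha+\beta)$ is a
mixture of them. Pad $\{f/\alpha,g/\beta,m\}$. If $V(m)<-1$, the two acts are
chosen and their mixture is not, contrary to Ambiguity Aversion. If $g$ is
constant and $V(m)>-1$, only the mixture is chosen, contrary to C-betweenness.
So $V(f+g)\ge V(f)+V(g)$, with equality for constant $g$. For general $f,g$,
apply this to $f-\eps$ and $g-\eps$ and let $\eps\downarrow0$.

Now let $g$ be $Z$-measurable. Choose a constant $c\le g$ and put
$y=c-g\in\D_-$. Both acts in $\{g,V(g)\}$ are chosen, so by \eqref{eq:aff} both
acts in the $Z$-measurable menu $\{c,V(g)+y\}$ are chosen. Hence
$c=V(g)+V(y)$, and
\[
V(f)+c=V(f+g+y)\ \ge\ V(f+g)+V(y)\ \ge\ V(f)+V(g)+V(y)=V(f)+c.
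\]
Both inequalities are therefore equalities. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:add}}\label{app:add}

Fix $z\ne z'$, and put $a=f\one_z$, $b=f-a$, and $v=V(a)+V(b)$. By
\eqref{eq:fs}, $V(-\one_z)$ and $V(-\one_{z'})$ are negative. So there are
nonpositive multiples $x$ of $\one_z$ and $y$ of $\one_{z'}$ with $V(x)=V(a)$
and $V(y)=V(b)$. By Lemma~\ref{lem:super}, the acts
\[
x_zy=x+y,\qquad x_zb=x+b,\qquad a_zy=a+y
\]
all have value $v$. Let $M$ be $\{x_zy,x_zb\}$ together with a padding. Both
acts are chosen from $M$, and $x_zy$ is still chosen from $M\cup\{a_zy\}$. By
Axiom~\ref{ax:sep}, $x_zb$ is chosen from $M\cup\{a_zb\}$. Since $a_zb=f$, we
get $V(f)\le v$, and Lemma~\ref{lem:super} gives $V(f)=V(a)+V(b)$. Repeat with
$b$ in place of $f$, removing one realization at a time. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\emph{Sufficiency ($|Z|\ge2$).} Put $\mu(z)=-V(-\one_z)$. These numbers are
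positive by \eqref{eq:fs} and sum to one by Lemma~\ref{lem:add}. For $a\le0$ in
$\R^\Theta$, viewed as an act that does not depend on the data, put
$W_z(a)=V(a\one_z)/\mu(z)$. By Lemmas \ref{lem:ce} and \ref{lem:super}, $W_z$ is
monotone, positively homogeneous, and superadditive, and $W_z(a+c)=W_z(a)+c$ for
constants $c\le0$. This last identity extends $W_z$ to $\R^\Theta$, with the
same properties.

By Fact~\ref{fact}, $W_z(a)=\min_{q\in\Q_z}q\cdot a$ for a nonempty compact
convex $\Q_z$. Since $W_z(a)\ge0$ for $a\ge0$ and $W_z(\pm1)=\pm1$, we have
$\Q_z\subseteq\Delta(\Theta)$. Lemma~\ref{lem:add} now gives
\begin{equation}\label{eq:V}
V(f)=\sum_{z\in Z}\mu(z)\min_{q\in\Q_z}\E_q[f(z,\theta)].
\end{equation}
By \eqref{eq:aff} and Lemma~\ref{lem:ce}, $C(M)=\argmax_{f\in M}V(f-\max M)$ for
every menu $M$. This is \eqref{eq:rep}.

\emph{Uniqueness.} Let $V'$ be the function \eqref{eq:V} built from any
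representation $(\mu',\{\Q'_z\})$. For $f\in\D_-$, pad $\{f,V(f)\}$. Both acts
are chosen, so $V'(f)=V'(V(f))=V(f)$. Taking $f=-\one_z$ gives $\mu'=\mu$.
Taking $f=a\one_z$ gives $\min_{q\in\Q'_z}q\cdot a=W_z(a)$ for $a\le0$, and
hence for all $a$. By Fact~\ref{fact}, $\Q'_z=\Q_z$.

\emph{Necessity (any $Z$).} Define $V$ on $\D$ by \eqref{eq:V}, so that $C$
maximizes the score $V(f-\max M)$. On $Z$-measurable menus, $C$ maximizes
$\E_\mu[f]$. This gives Axiom~\ref{ax:iia}, Non-triviality, \eqref{eq:fs}, and
$C_s(M)=\argmax_{f\in M}f(s)$. The premise of INA then says that adding $N$
leaves the frontier unchanged, so INA holds. Monotonicity, Independence, and
Ambiguity Aversion hold because $V$ is monotone, positively homogeneous, and
concave. Mixture Continuity holds for $\lambda$ near $1$, because $V$ and the
frontier are continuous and menus are finite. In C-betweenness the frontier is
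constant, so the score is affine along the segment from $f$ to $c$.

For Axiom~\ref{ax:sep}, the tie between $f_zh$ and $f_zk$ in $M$ means that $h$
and $k$ contribute equally to the score outside $z$. The two enlarged menus have
the same frontier, and it agrees with $\max M$ outside $z$. At this frontier,
$f_zh$ ties with $f_zk$, $g_zh$ ties with $g_zk$, and each member of $M$ has the
same score in both menus. The equivalence follows. \hfill$\blacksquare$

\subsection{The Case of a Single Data Realization}\label{app:one}

When $|Z|=1$ there are no data, and the statement reduces to Theorem~4 of Stoye
(2011). For completeness, I derive sufficiency and uniqueness here too.
Statements \eqref{eq:aff}--\eqref{eq:iia} still hold. Let $\one_s$ be the
indicator of state $s$, and call $s$ \emph{essential} if
$C(\{0,-\one_s\})=\{0\}$.

Suppose two states are essential. Using them in place of $z,z'$ proves
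Lemma~\ref{lem:pad}, except that $P$ is no longer $Z$-measurable. That property
was used only in the paragraph of Appendix~\ref{app:ce} on $Z$-measurable menus.
These are now menus of constants, so it suffices to show that $c\succ d$ for
constants $d<c\le0$. As $\{0,d\}$ is normalized, $0\succ d$, and
$-\eps\succ d$ for some $\eps>0$ by \eqref{eq:cont}. If $d\succsim c=td$ with
$0<t<1$, scaling and transitivity give $d\succsim t^nd\succsim-\eps$ for large
$n$, a contradiction. Lemma~\ref{lem:add} is trivial, and the rest of the proof
is unchanged.

Suppose at most one state is essential, and let
$\mathcal N=\{f\in\D_-:f\in C(\{0,f\})\}$. By \eqref{eq:mon} and
\eqref{eq:iia}, $C(M)=M\cap\mathcal N$ whenever $0\in M\subset\D_-$. By
\eqref{eq:aff}, Ambiguity Aversion, and \eqref{eq:mon}, $\mathcal N$ is a convex
cone that is upward closed in $\D_-$. It therefore consists of the acts in
$\D_-$ that vanish at every essential state. Since $-1\notin\mathcal N$, there
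is exactly one essential state $s$. Every normalized $M$ meets $\mathcal N$, so
\eqref{eq:iia}, applied to $M\subseteq M\cup\{0\}$, gives
$C(M)=\{f\in M:f(s)=0\}$. By \eqref{eq:aff}, this is \eqref{eq:rep} with the
point mass at $s$ as the only belief. No other belief set works, because
$-\one_{s'}\in\mathcal N$ forces every belief to vanish at each $s'\ne s$.
\hfill$\blacksquare$

\end{document}
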